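\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dg}{\preccurlyeq}
\newcommand{\ug}{\succcurlyeq}
\newcommand{\va}{\circledast}
\newcommand{\ch}{\boxplus}

\begin{document}

\title{On the Universal Degradation Order of the Synthetic Channels of Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To construct a polar code of length $N=2^n$ one has to rank its synthetic channels, which are indexed by the binary strings of length $n$. Some of them are degradations of others for every underlying symmetric binary-input discrete memoryless channel (BIDMC). The known relations of this kind form the standard order of Sch\"urch and of Bardet, Dr\u{a}goi, Otmani and Tillich. This paper studies the set of all such relations. We prove that the standard order is complete for strings of equal Hamming weight. In general it is incomplete: for $N=8$ the synthetic channels are totally ordered, and no finite set of substitution rules generates the relations of all lengths. As $n$ grows, the fraction of comparable pairs tends to a positive constant, while for the standard order it tends to zero. For all but a vanishing fraction of the pairs, universal degradation is equivalent to two scalar comparisons, of the capacities and of the largest likelihood ratios, required for every underlying channel. Finally, the largest antichain has size between $\Omega(N/\log^2N)$ and $O(N\log\log N/\log^2N)$, compared with $\Theta(N/\log^{3/2}N)$ for the standard order.
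\end{abstract}

\section{Introduction}
Polar codes \cite{Arikan09} turn $N=2^n$ copies of a symmetric binary-input discrete memoryless channel (BIDMC) $W$ into $N$ synthetic channels $A_\alpha(W)$, $\alpha\in\{0,1\}^n$, and send data over the most reliable ones. Channel degradation enters their construction in two ways. It is used to replace a synthetic channel by a channel with few outputs \cite{TV13,KY14}; the recent paper \cite{JCTX26} describes all symmetric degradations of a symmetric BIDMC and studies the optimal ones. It also makes many evaluations unnecessary, because some synthetic channels are degradations of others whatever $W$ is. We write $\alpha\dg\beta$ if $A_\alpha(W)$ is a degradation of $A_\beta(W)$ for every symmetric BIDMC $W$, and call this relation the \emph{universal degradation order}. It is not a total order for large $n$, since the set of good indices depends on $W$ \cite{HKU09}.

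Two rules are known for strings of the same length. The rule $0\dg1$ was used in \cite{MT09}, and the rule $01\dg10$ is due to Sch\"urch \cite{Schurch16} and to Bardet, Dr\u{a}goi, Otmani and Tillich \cite{BDOT16}. We call the order that they generate the \emph{standard order}. Reference \cite{MHU19} shows that its largest antichain has size $\Theta(N/\log^{3/2}N)$, and deduces that a polar code can be constructed from $O(N\log\log N/\log^{3/2}N)$ evaluations of synthetic channels. It also points out that a further degradation rule could lower this number.

Many more rules hold when $W$ is a binary erasure channel (BEC) \cite{WS19,DC21,WC23,WD23}, for example $100\dg01$, $10\dg011$ and $0110\dg1001$. Reference \cite{Yao24} uses BEC rules to derive comparisons for all symmetric channels. These are inequalities between Bhattacharyya parameters or between error probabilities, which are weaker than degradation. To our knowledge, no universal degradation outside the standard order was known for strings of the same length, and the smallest case, $100$ against $011$, was undecided.

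In this paper we prove the following results. First, a distributive inequality for the two channel combining operations gives $100\dg011$, so that the order is total for $N=8$. Second, for strings of the same length and weight, the universal order is exactly the standard order. Third, we give a sufficient condition for $\alpha\dg\beta$ that involves only a prefix of each string and the weights of the remaining parts. It applies to long strings, and it implies that no finite set of rules generates the order. Fourth, we characterize the order outside a fraction $O(n^{-1/6}\log n)$ of the pairs: $\alpha\dg\beta$ if and only if, for every $W$, neither the capacity nor the largest likelihood ratio of $A_\alpha(W)$ exceeds that of $A_\beta(W)$. Moreover, the fraction of comparable pairs has a positive limit, so the standard order contains only a vanishing part of the true relations. Finally, we determine the size of the largest antichain up to a factor $O(\log\log N)$. This lowers the number of evaluations in \cite{MHU19} to $O(N(\log\log N)^2/\log^2N)$, and shows that no further degradation rule can reduce the number of chains in that method below the order $N/\log^2N$.

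The paper is organized as follows. Section~\ref{sec02} collects notation and known facts. Section~\ref{sec03} proves the distributive inequality, and Section~\ref{sec04} treats strings of equal weight. Section~\ref{sec05} states the sufficient condition, which is applied to almost all pairs in Section~\ref{sec06} and to antichains in Section~\ref{sec07}. Section~\ref{sec08} concludes, and the appendices prove the sufficient condition.

\section{Preliminaries}
\label{sec02}
By a \emph{channel} we mean a symmetric BIDMC with finitely many outputs. We write $W\dg Q$ if $W$ is a degradation of $Q$, and $W\cong Q$ if $W\dg Q\dg W$. As in \cite{JCTX26}, every channel $W$ is equivalent to a random switching channel $\sum_jp_j\mathrm{B}(\varepsilon_j)$ of binary symmetric channels (BSCs), with $\varepsilon_j\in[0,1/2]$ and with $j$ known to the receiver. Let $\varepsilon_W$ be the random variable equal to $\varepsilon_j$ with probability $p_j$, and put
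\[
X_W=\ln\frac{1-\varepsilon_W}{\varepsilon_W}\in[0,\infty],\qquad D_W=1-2\varepsilon_W=\tanh(X_W/2).
\]
The log-likelihood ratio $L_W$ of the output when $0$ is sent equals, given $\varepsilon_W$, $X_W$ with probability $1-\varepsilon_W$ and $-X_W$ otherwise. The symmetric capacity is $I(W)$, and the decoding error probability is $P_\epsilon(W)=\E\varepsilon_W$. We write $(x)_+=\max\{x,0\}$.

The channel $W\va Q$ sends its input over both $W$ and $Q$. The channel $W\ch Q$ writes its input as the sum modulo 2 of two uniform bits, and sends one over $W$ and the other over $Q$. With $L_W,L_Q$ independent,
\[
L_{W\va Q}=L_W+L_Q,\qquad L_{W\ch Q}=L_W\ch L_Q,
\]
where $\tanh((x\ch y)/2)=\tanh(x/2)\tanh(y/2)$. Both operations are commutative and associative up to equivalence, both preserve degradation, and $W\ch Q\dg W\dg W\va Q$ \cite{RU08}. Their $r$-fold powers are denoted by $W^{\va r}$ and $W^{\ch r}$. For $x_1,\ldots,x_r\geq0$ we have
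\begin{equation}\label{e1}
\min_ix_i-\ln r\leq x_1\ch\cdots\ch x_r\leq\min_ix_i.
\end{equation}

The Arikan transformations are $A_0(W)\cong W\ch W$ and $A_1(W)\cong W\va W$. For a binary string $\gamma$ and a bit $c$ let $A_{\gamma c}(W)=A_c(A_\gamma(W))$, with $A_\emptyset(W)=W$. Thus the first bit acts first. If $\gamma$ has length $n$, then $L_{A_\gamma(W)}=G_\gamma(L_1,\ldots,L_{2^n})$, where the \emph{leaves} $L_i$ are independent copies of $L_W$, and $G_\gamma$ is computed on a complete binary tree whose nodes at height $j$ apply $\ch$ if $\gamma_j=0$ and $+$ if $\gamma_j=1$.

For strings of arbitrary lengths, $\alpha\dg\beta$ means that $A_\alpha(W)\dg A_\beta(W)$ for every channel $W$. This relation is preserved when a common prefix or suffix is added. Let $w(\gamma)$ and $z(\gamma)$ be the numbers of ones and zeros of $\gamma$; $w(\gamma)$ is the \emph{weight}. If $W$ is a BEC with erasure probability $p\to0$, then $A_\gamma(W)$ has erasure probability $\Theta(p^{2^{w(\gamma)}})$. If its capacity is $p\to0$, then $A_\gamma(W)$ has capacity $\Theta(p^{2^{z(\gamma)}})$. Hence
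\begin{equation}\label{e2}
w(\alpha)\leq w(\beta),\qquad z(\alpha)\geq z(\beta)
\end{equation}
whenever $A_\alpha(W)\dg A_\beta(W)$ for all BECs $W$.

The standard order is denoted by $\sqsubseteq$. For strings of length $n$, $\alpha\sqsubseteq\beta$ holds if and only if each prefix of $\beta$ has at least the weight of the prefix of $\alpha$ of the same length. It implies $\alpha\dg\beta$ \cite{Schurch16,BDOT16}. By the reflection principle it holds for a fraction $\binom{2n+1}{n}4^{-n}=\Theta(n^{-1/2})$ of the ordered pairs.

For $t\geq0$ and $d=\tanh(t/2)$ define
\begin{equation}\label{e3}
R_t(W)=\E\min\{1,e^{t-L_W}\}=\E\min\{1,(1+e^t)\varepsilon_W\}=1-\frac{\E(D_W-d)_+}{1-d}.
\end{equation}
It is nondecreasing in $t$. We use Blackwell's criterion in the following form.

\begin{lemma}[\cite{Blackwell53}, {\cite[Chapter 4]{RU08}}]\label{lem01}
$W\dg Q$ if and only if $R_t(W)\geq R_t(Q)$ for all $t\geq0$.
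\end{lemma}

The number $R_t(A_\gamma(W))$ is the mean of a continuous function of finitely many independent copies of $\varepsilon_W$. By approximation, every relation $\alpha\dg\beta$ therefore also holds for symmetric channels with infinite output alphabets, such as the Gaussian channel.

We need four more parameters:
\[
\chi(W)=\E D_W^2,\qquad Z(W)=\E\sqrt{1-D_W^2}=\E e^{-L_W/2},
\]
\[
\Delta(W)=\max D_W,\qquad \xi(W)=\frac{1-\Delta(W)}{1+\Delta(W)}.
\]
Here $Z$ is the Bhattacharyya parameter and $1/\xi$ is the largest likelihood ratio. Degradation does not increase $I,\chi,\Delta$ and does not decrease $P_\epsilon,Z,\xi$; for $\Delta$ and $\xi$ see \cite[Lemma 4]{JCTX26}. It is well known that
\begin{equation}\label{e4}
1-Z\leq I\leq\chi\leq1-Z^2,\qquad 1-Z\leq1-2P_\epsilon\leq\sqrt{\chi}.
\end{equation}
Throughout the paper, $(u,v)$ stands for either of the pairs $(\chi,Z)$ and $(\Delta,\xi)$. Both satisfy
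\begin{equation}\label{e5}
\begin{gathered}
u(A_0(W))=u(W)^2,\qquad u(A_1(W))\leq2u(W),\\
v(A_1(W))=v(W)^2,\qquad v(A_0(W))\leq2v(W),\\
\min\{u(W),v(W)\}\leq2^{-1/2}.
\end{gathered}
\end{equation}
Indeed, the recursions for $Z$ are in \cite{Arikan09}. For BSCs with $D=d_1$ and $D=d_2$, the $\va$-product has $\chi=(d_1^2+d_2^2-2d_1^2d_2^2)/(1-d_1^2d_2^2)\leq d_1^2+d_2^2$. Also $A_1$ maps $\Delta$ to $2\Delta/(1+\Delta^2)$, and $A_0$ maps $\xi$ to $2\xi/(1+\xi^2)$. The last line follows from (\ref{e4}) and the definition of $\xi$.

\section{A Distributive Inequality for Symmetric BIDMCs}
\label{sec03}
In this section we derive a rule that lies outside the standard order.

\begin{theorem}\label{the01}
For all channels $W_1,W_2,Q$,
\begin{equation}\label{e6}
(W_1\va Q)\ch(W_2\va Q)\dg(W_1\ch W_2)\va Q.
\end{equation}
\end{theorem}
\begin{proof}
Both sides are random switching channels, with the same weights, over the pairs of BSC components of $W_1$ and $W_2$. So we may assume that $W_1,W_2$ are BSCs, with noise bits $e_1,e_2$. Put $e=e_1+e_2$; all sums of bits are modulo 2. We may also assume that the outputs of $Q$ carry an involution $\pi$ that exchanges the laws $Q(\cdot|0)$ and $Q(\cdot|1)$.

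On the left of (\ref{e6}), the input is $x=x_1+x_2$, and the receiver sees $y_i=x_i+e_i$ and $s_i\sim Q(\cdot|x_i)$ for $i=1,2$. Replacing $s_i$ by $s_i'=\pi^{y_i}(s_i)$ is invertible, and $s_i'\sim Q(\cdot|e_i)$. The bit $y_1$ is uniform and independent of $(x,e_1,e_2,s_1',s_2')$. Hence the left side is equivalent to
\[
x\mapsto(x+e,s_1',s_2').
\]
In the same way, the right side is equivalent to $x\mapsto(x+e,s')$ with $s'\sim Q(\cdot|e)$. It suffices to find one randomized map that, for both values of $e$, turns $s'$ into a pair with the conditional law of $(s_1',s_2')$ given $e$.

Draw $(f_1,f_2)$ from the law of $(e_1,e_2)$ given $e=0$. Independently draw $(g_1,g_2)$ from its law given $e=1$; if that event has probability zero, take $(1,0)$. The two pairs have different parities, so they differ in exactly one coordinate $i$. Output $\pi^{f_i}(s')$ in coordinate $i$, and a fresh sample of $Q(\cdot|f_j)$ in the other coordinate $j$. Given the two pairs, the result has law $Q(\cdot|f_1)\times Q(\cdot|f_2)$ if $e=0$, and law $Q(\cdot|g_1)\times Q(\cdot|g_2)$ if $e=1$. Averaging over the pairs gives the required laws.
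\end{proof}

\begin{corollary}\label{cor01}
We have $100\dg01$. Consequently
\[
000\dg001\dg010\dg100\dg011\dg101\dg110\dg111.
\]
\end{corollary}
\begin{proof}
Put $S=W\ch W$. Theorem \ref{the01} with $Q=S$, and then with $Q=W$, gives
\[
A_{01}(W)\cong(W\ch W)\va S\ug(W\va S)^{\ch2}\ug(W\va W)^{\ch4}\cong A_{100}(W).
\]
Since $01\dg011$, we get $100\dg011$. The other relations are standard.
\end{proof}

\begin{rmk}\label{rem01}
On BECs the rule $100\dg01$ is equivalent, by complementing the bits, to $10\dg011$ \cite{WC23}. The second rule is not universal. Let $W$ be a BSC with $D_W=\delta\to0$. Then $\delta^{-2}\E(D-3\delta^2)_+$ tends to $1/4$ for $A_{10}(W)$ and to $1/8$ for $A_{011}(W)$.
\end{rmk}

\section{Degradations between Strings of Equal Weight}
\label{sec04}
We first extract a counting inequality from a universal degradation. For a finite nonempty set $S$ of positive integers, define functions $F_\gamma$ on the integers by
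\[
F_\emptyset=\mathbf{1}_S,\qquad F_{\gamma0}(t)=F_\gamma(t)^2,\qquad F_{\gamma1}(t)=\sum_xF_\gamma(x)F_\gamma(t-x).
\]

\begin{lemma}\label{lem02}
If $\alpha,\beta$ have the same length and weight and $\alpha\dg\beta$, then $F_\alpha(t)\leq F_\beta(t)$ for every $S$ and every integer $t\geq1$.
\end{lemma}
\begin{proof}
Let $n$ be the length and $N=2^n$. Let $M_\gamma$ be the function $G_\gamma$ with $\ch$ replaced by the minimum. For $0<\delta<1$, let $Y$ take each value $s\in S$ with probability $c_\delta\delta^s$, where $c_\delta$ normalizes. Put $Y_\gamma=M_\gamma(Y_1,\ldots,Y_N)$ for independent copies $Y_i$ of $Y$.

Let $W_\kappa$ be the channel with $X_{W_\kappa}=\kappa Y$. As $\kappa\to\infty$, all leaves are positive with probability tending to 1. On this event, (\ref{e1}) shows that $L_{A_\gamma(W_\kappa)}$ differs from $\kappa Y_\gamma$ by at most $N\ln2$. Hence $R_{\kappa(t-1/2)}(A_\gamma(W_\kappa))\to\Pr(Y_\gamma<t)$, and Lemma \ref{lem01} gives
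\begin{equation}\label{e7}
\Pr(Y_\alpha\geq t)\leq\Pr(Y_\beta\geq t).
\end{equation}

By induction on the length of $\gamma$, the sum of the coordinates of a vector $\mathbf{x}$ is at least $2^{z(\gamma)}M_\gamma(\mathbf{x})$, with equality if and only if the two arguments of every minimum in the tree agree. The number of $\mathbf{x}\in S^N$ with equality and with $M_\gamma(\mathbf{x})=t$ obeys the recursion for $F_\gamma(t)$. Therefore, as $\delta\to0$,
\[
\Pr(Y_\gamma\geq t)=c_\delta^N\,\delta^{2^{z(\gamma)}t}\big(F_\gamma(t)+O(\delta)\big).
\]
Since $z(\alpha)=z(\beta)$, the lemma follows from (\ref{e7}).
\end{proof}

We apply the lemma to sets with unique sums. Bose and Chowla \cite{BC62} proved that, for every prime $q$ and every $h\geq1$, there is a set of $q$ integers in $[1,q^h]$ such that the sum of any $h$ elements, with repetitions allowed, determines these elements up to order. The same then holds for any fixed smaller number of summands.

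\begin{theorem}\label{the02}
Let $\alpha,\beta$ have the same length and the same weight. Then $\alpha\dg\beta$ if and only if $\alpha\sqsubseteq\beta$.
\end{theorem}
\begin{proof}
Only necessity has to be proved. Let $n$ be the length, $N=2^n$, and let $i_1<i_2<\cdots$ and $j_1<j_2<\cdots$ be the positions of the ones in $\alpha$ and $\beta$. If $\alpha\not\sqsubseteq\beta$, then $j_r>i_r$ for some $r$. Put $h=2^{r-1}$ and $H=q^h$ for a large prime $q$, and let $S\subset[1,H]$ be the set of Bose and Chowla. Write $\|F\|=\max_tF(t)$. The constants $c,C>0$ below do not depend on $q$.

The support of $F_\gamma$ is the set of sums of $2^{w(\gamma)}$ elements of $S$. It lies in $[1,NH]$ if $\gamma$ has length at most $n$. Hence, for $\gamma$ of length less than $n$,
\begin{equation}\label{e8}
\|F_{\gamma0}\|=\|F_\gamma\|^2,\qquad\|F_\gamma\|^2\leq\|F_{\gamma1}\|\leq NH\|F_\gamma\|^2.
\end{equation}
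If $w(\gamma1)\leq r-1$, a point in the support of $F_{\gamma1}$ determines its at most $h$ summands, and these can be split into two halves in at most $2^h$ ways. In that case $\|F_{\gamma1}\|\leq2^h\|F_\gamma\|^2$. So only the ones at positions $j_r,j_{r+1},\ldots$ contribute a factor $H$, and
\[
\|F_\beta\|\leq CH^{\sum_{l\geq r}2^{n-j_l}}\leq CH^{2^{n-j_r+1}-1}\leq CH^{2^{n-i_r}-1}.
\]

Now let $\gamma$ be the prefix of $\alpha$ of length $i_r-1$. It has weight $r-1$, so $F_\gamma\geq1$ on at least $H/h!$ points. Thus $\sum_tF_{\gamma1}(t)\geq(H/h!)^2$ and $\|F_{\gamma1}\|\geq H/(N(h!)^2)$. By (\ref{e8}),
\[
\|F_\alpha\|\geq cH^{2^{n-i_r}}.
\]
For large $q$ we get $\|F_\alpha\|>\|F_\beta\|$, and Lemma \ref{lem02} excludes $\alpha\dg\beta$.
\end{proof}

In particular, none of the BEC rules $010^k10\dg100^k01$, $k\geq0$, of \cite{DC21,WC23} is a universal degradation. Theorem \ref{the02} and (\ref{e2}) also show that $\dg$ is antisymmetric.

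\section{Degradations between Strings of Different Weights}
\label{sec05}
We call a pair $(a,b)$ of strings of the same length \emph{$\lambda$-separated} if, for every channel $W$ and both choices of $(u,v)$,
\[
u(A_a(W))\leq2^{-\lambda}\quad\text{or}\quad v(A_b(W))\leq2^{-\lambda}.
\]
For $(\chi,Z)$ this says that $A_a(W)$ is almost useless or $A_b(W)$ is almost perfect. For a string $x$ of length $\ell$ put
\[
c_0(x)=\sum_{i:\,x_i=0}2^{-w(x_1\cdots x_i)},\qquad c_1(x)=\sum_{i:\,x_i=1}2^{-z(x_1\cdots x_i)}.
\]
We call $x$ \emph{$\lambda$-regular} if $w(x),z(x)\geq\ell/4$ and $c_0(x),c_1(x)\leq\lambda/2$. The next lemma produces separated pairs. Its last two parts are a form of the fast polarization argument of \cite{AT09}.

\begin{lemma}\label{lem03}
\begin{enumerate}
\item The pair $(0^k,1^k)$ is $2^{k-1}$-separated.
\item If $(a,b)$ is $\lambda$-separated and $x,y$ have length $\ell$, then $(\gamma ax,\gamma by)$ is $(\lambda-\ell)$-separated for every string $\gamma$.
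\item If in addition $x$ and $y$ are $\lambda$-regular, then $(ax,by)$ is $\lambda2^{\ell/4-1}$-separated.
\item A uniformly random string of length $\ell$ is $\lambda$-regular with probability at least $1-8/\lambda-2e^{-\ell/8}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from (\ref{e5}). For part 2, apply the definition to $A_\gamma(W)$ and note that each further bit at most doubles $u$ and $v$. A one doubles $\log_2(1/v)$, and a zero lowers it by at most 1. Hence
\[
\log_2\frac1{v(A_y(Q))}\geq2^{w(y)}\Big(\log_2\frac1{v(Q)}-c_0(y)\Big)
\]
for every channel $Q$. The same bound holds for $u$, with $z$ and $c_1$ in place of $w$ and $c_0$. This gives part 3. For a random string, $c_0$ and $c_1$ have mean at most $\sum_{i\geq1}\frac12(\frac34)^{i-1}=2$. Part 4 follows from the inequalities of Markov and Hoeffding.
\end{proof}

The following theorem is our main tool. It puts no condition on the arrangement of the bits after the prefixes.

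\begin{theorem}\label{the03}
Let $\alpha=a\alpha'$ and $\beta=b\beta'$ be strings of length $n$, where $a$ and $b$ have length $k$. If $(a,b)$ is $10n$-separated and
\begin{equation}\label{e9}
w(\beta')-w(\alpha')\geq2k+10,
\end{equation}
then $\alpha\dg\beta$.
\end{theorem}
\begin{proof}
See Appendices A and B.
\end{proof}

For example, $n=67$ and $k=11$ give $0^{11}1^{12}0^{44}\dg1^{11}0^{12}1^{44}$, which is not a standard relation. The proof turns coarse estimates for the two tails of the log-likelihood ratio into an exact comparison at every threshold. This general idea appears in the work of Mu, Pomatto, Strack and Tamuz \cite{MPST21} on repetitions of two fixed experiments. Here the estimates have to pass through $\ch$ as well, and have to hold for all $W$ at once.

A \emph{rule} is a pair of strings $x\dg y$, possibly of different lengths. A set of rules \emph{generates} $\alpha\dg\beta$ if $\beta$ can be reached from $\alpha$ by repeatedly replacing a substring $x$ by $y$, for rules $x\dg y$ in the set.

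\begin{corollary}\label{cor02}
For every finite set of rules there are strings $\alpha\dg\beta$ of the same length whose relation the set does not generate.
\end{corollary}
\begin{proof}
Let $m$ be large, $k=\lceil\log_2(60m)\rceil$ and $g=2k+10$. The strings
\[
\alpha=0^k1^m0^{m+g},\qquad\beta=1^k0^m1^{m+g}
\]
have length at most $3m$, so $\alpha\dg\beta$ by Lemma \ref{lem03} and Theorem \ref{the03}. Suppose that rules whose strings have length at most $C$ generate this relation. By (\ref{e2}), all intermediate strings have at least $m$ ones. Let $\zeta$ be the number of zeros before the $m$-th one, so that $\zeta(\alpha)=k$ and $\zeta(\beta)=m$.

A rule that preserves both $w$ and $z$ is standard by Theorem \ref{the02}, and so it does not increase $\zeta$. By (\ref{e2}), any other rule increases $w-z$ by at least 1, and increases $\zeta$ by at most $C$. The total increase of $w-z$ is $2(k+g)$. Hence $m-k\leq2C(k+g)$, which is false for large $m$.
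\end{proof}

\section{Characterization for Almost All Pairs}
\label{sec06}
In this section and the next, $n$ is large and $\ell=4\lceil\log_2n\rceil$. A \emph{block} is a string of length $6+\ell$, and its \emph{head} consists of its first 6 bits. A block is \emph{low} if its head is $0^6$ and its last $\ell$ bits form a 32-regular string. It is \emph{high} if the same holds with the head $1^6$. By Lemma \ref{lem03}, a random block is low with probability at least $2^{-7}$, and it is high with the same probability.

\begin{lemma}\label{lem04}
Let $a,b$ have the same length, at most $n$. Suppose that they agree up to some position, where $a$ continues with a low block and $b$ with a high block. Then $(a,b)$ is $10n$-separated.
\end{lemma}
\begin{proof}
By parts 1 and 3 of Lemma \ref{lem03}, the two blocks form a $16n$-separated pair. Now apply part 2.
\end{proof}

We write $\alpha\trianglelefteq\beta$ if the following two conditions hold:
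\begin{align}
I(A_\alpha(W))&\leq I(A_\beta(W))\quad\text{for every channel }W,\label{e10}\\
\Delta(A_\alpha(W))&\leq\Delta(A_\beta(W))\quad\text{for every BSC }W.\label{e11}
\end{align}
Since $\Delta(A_\gamma(W))$ depends on $W$ only through $\Delta(W)$, (\ref{e11}) then holds for every channel. Clearly $\alpha\dg\beta$ implies $\alpha\trianglelefteq\beta$. The converse is true for almost all pairs.

\begin{theorem}\label{the04}
Let $\alpha,\beta$ be independent and uniformly distributed on $\{0,1\}^n$.
\begin{enumerate}
\item The probability that $\alpha\trianglelefteq\beta$ holds and $\alpha\dg\beta$ fails is $O(n^{-1/6}\log n)$.
\item As $n\to\infty$, the probability that $\alpha\dg\beta$ or $\beta\dg\alpha$ converges to a constant in $[2^{-13},1/2]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $B=\lfloor n^{1/3}\rfloor$ and $k=k_n=B(6+\ell)$. Write $\alpha=a\alpha'$ and $\beta=b\beta'$, where $a$ and $b$ consist of $B$ consecutive blocks. Let $\sigma_n$ be the probability that $(a,b)$ is $10n$-separated. The difference $T=w(\beta')-w(\alpha')$ is symmetric and independent of $(a,b)$, and $\Pr(|T|\leq2k+10)=O(k/\sqrt n)$. By Theorem \ref{the03},
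\begin{equation}\label{e12}
\Pr(\alpha\dg\beta)\geq\sigma_n/2-O(k/\sqrt n).
\end{equation}

For a matching upper bound we perturb the prefixes. Obtain $a^-$ from $a$ by choosing one of its high blocks uniformly and changing its head to $0^6$. Obtain $b^+$ from $b$ by choosing one of its low blocks uniformly and changing its head to $1^6$. If there is no such block, leave the string unchanged. If $x$ has $\nu_0$ low and $\nu_1$ high blocks, then
\[
\Pr(a^-=x)\geq2^{-k}\,\frac{\nu_0}{\nu_1+1}.
\]
For uniform $x$, the variables $\nu_0,\nu_1$ are binomial with $B$ trials and a common mean of at least $2^{-7}B$. So the total variation distance of $a^-$ from the uniform law is at most $\E(1-\nu_0/(\nu_1+1))_+=O(B^{-1/2})$. The same holds for $b^+$.

We claim that $(a^-,b^+)$ is $10n$-separated if $\alpha\trianglelefteq\beta$, $a$ has a high block and $b$ has a low block. Put $\eta=2^{-10n}$, and suppose that $u(A_{a^-}(W))>\eta$. By Lemma \ref{lem04}, $(a^-,a)$ is $10n$-separated. Hence $v(A_a(W))\leq\eta$ and $v(A_\alpha(W))\leq2^n\eta$. It follows that
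\begin{equation}\label{e13}
u(A_\beta(W))\geq1/2,
\end{equation}
by (\ref{e4}) and (\ref{e10}) for $(\chi,Z)$, and by (\ref{e11}) for $(\Delta,\xi)$. Thus $u(A_b(W))\geq2^{-n-1}>\eta$. By Lemma \ref{lem04} again, $(b,b^+)$ is $10n$-separated, and so $v(A_{b^+}(W))\leq\eta$. This proves the claim.

By (\ref{e2}), $\alpha\trianglelefteq\beta$ also implies $T\geq-k$. The required blocks are missing with probability at most $2(1-2^{-7})^B$. Since $a^-$, $b^+$ and $T$ are independent,
\begin{equation}\label{e14}
\Pr(\alpha\trianglelefteq\beta)\leq\sigma_n/2+O(B^{-1/2}+k/\sqrt n).
\end{equation}
Part 1 follows from (\ref{e12}) and (\ref{e14}). These bounds also show that the probability in part 2 is $\sigma_n+o(1)$.

Fix a large $m$ and let $n\to\infty$. Suppose that the prefixes of length $k_m$ are $10m$-separated, and that the next $k_n-k_m$ bits of each string form a $10m$-regular string. By Lemma \ref{lem03}, the prefixes of length $k_n$ are then $10n$-separated for large $n$, and
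\[
\liminf_n\sigma_n\geq\sigma_m\Big(1-\frac{16}{10m}\Big).
\]
Letting $m\to\infty$ shows that $\sigma_n$ converges. The same argument, started from the 32-separated pair $(0^6,1^6)$, gives $\lim\sigma_n\geq2^{-12}(1-16/32)=2^{-13}$.

Finally, choose a BEC $W$ with $I(A_a(W))=1/2$. If $(a,b)$ is $10n$-separated, then $I(A_b(W))\geq1-\eta$. If $(b,a)$ is, then $I(A_b(W))\leq\eta$. These cannot both hold, so $\sigma_n\leq1/2$.
\end{proof}

\begin{rmk}\label{rem02}
Condition (\ref{e10}) was used only to obtain (\ref{e2}) and (\ref{e13}). By (\ref{e4}), Theorem \ref{the04} remains true if (\ref{e10}) is replaced by $Z(A_\alpha(W))\geq Z(A_\beta(W))$ for every $W$, or by $P_\epsilon(A_\alpha(W))\geq P_\epsilon(A_\beta(W))$ for every $W$. These are the two orders studied in \cite{Yao24}.
\end{rmk}

\section{The Largest Antichains}
\label{sec07}
Let $\omega_n$ be the largest size of a set of strings of length $n$ that are pairwise incomparable under $\dg$. We use two known results. Stanley \cite{Stanley80} proved that the strings of a given length and weight, ordered by $\sqsubseteq$, have the Sperner property: a largest antichain is obtained by fixing the sum of the positions of the ones. Hal\'asz \cite{Halasz77} proved that the number of subsets of $\{1,\ldots,m\}$ with a given size and a given sum is $O(2^m/m^2)$, uniformly in the size and the sum. Together they give the following lemma.

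\begin{lemma}\label{lem05}
An antichain of the standard order whose members have length $m$ and a common weight has $O(2^m/m^2)$ members.
\end{lemma}

\begin{theorem}\label{the05}
There are absolute constants $c,C>0$ such that, for all $n\geq2$,
\[
c\,\frac{2^n}{n^2}\leq\omega_n\leq C\,\frac{2^n\log n}{n^2}.
\]
\end{theorem}
\begin{proof}
By Theorem \ref{the02}, the strings with a given weight and a given sum of positions of the ones form an antichain. By Chebyshev's inequality, for at least half of all strings these two numbers lie within $\sqrt n$ and $n^{3/2}$ of their respective means. That leaves $O(n^2)$ pairs of values, and the lower bound follows.

For the upper bound we may assume that $n$ is large. Consider prefixes made of $\lfloor\sqrt n\rfloor$ blocks, of total length $k\leq n/2$. Put two prefixes in the same class if one is obtained from the other by switching heads of low or high blocks between $0^6$ and $1^6$. A prefix with $J$ such blocks lies in a class of size $2^J$, which we order lexicographically. By Hoeffding's inequality, at most $2^k/n$ prefixes lie in classes of size less than $n$.

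Put $g=2(6+\ell)+16$. Suppose that the prefix of $\alpha$ strictly precedes the prefix of $\beta$ in one class, and that $w(\beta)-w(\alpha)\geq g$. In the first block where the strings differ, $\alpha$ is low and $\beta$ is high, and these two blocks differ in weight by 6. Remove the common part before this block and apply Lemma \ref{lem04} and Theorem \ref{the03}, with the two blocks as $a$ and $b$. This gives $\alpha\dg\beta$.

Let $\mathcal{F}$ be an antichain. Call a pair (prefix, weight) \emph{occupied} if some member of $\mathcal{F}$ has this prefix and this total weight. Fix a class of size $2^J\geq n$ and a residue $\rho\in\{0,\ldots,g-1\}$. Label by $(i,j)$ the pair formed by the $i$-th prefix of the class and the weight $jg+\rho$. By the preceding paragraph, no two occupied labels satisfy both $i<i'$ and $j<j'$. So the occupied labels have distinct differences $i-j$, and there are at most $2^J+n\leq2^{J+1}$ of them. Summing over residues and classes, and counting all $n+1$ weights for the small classes, we find at most $(2g+2)2^k$ occupied pairs.

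The members of $\mathcal{F}$ that belong to one occupied pair have suffixes of a common weight, and these suffixes form an antichain of the standard order. By Lemma \ref{lem05} there are $O(2^{n-k}/n^2)$ of them. Hence $|\mathcal{F}|=O(g2^n/n^2)$.
\end{proof}

\begin{corollary}\label{cor03}
For every channel $W$ and every threshold $\theta$, the set $\{\alpha\in\{0,1\}^n:Z(A_\alpha(W))<\theta\}$ can be determined from $O(N(\log\log N)^2/\log^2N)$ evaluations of Bhattacharyya parameters, where $N=2^n$, by binary search along a partition into chains that depends only on $n$. Every partition of $\{0,1\}^n$ into chains of the universal degradation order has $\Omega(N/\log^2N)$ chains.
\end{corollary}
\begin{proof}
We follow \cite{MHU19}. By Dilworth's theorem, the smallest number of chains in a partition is $\omega_n$. By concavity of the logarithm, binary search in these chains takes at most $\omega_n\log_2(2N/\omega_n)$ evaluations. Now apply Theorem \ref{the05}.
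\end{proof}

As in \cite{MHU19}, the count does not include the one-time cost of finding the partition.

\section{Conclusions}
\label{sec08}
We have studied the degradations between synthetic channels that hold for every symmetric BIDMC. For strings of the same length and weight they are exactly the standard ones. Across weights there are many more, beginning with $100\dg011$. They cover a positive limiting fraction of all pairs, and no finite set of rules generates them. For almost all pairs they are characterized by capacities and largest likelihood ratios, and the largest antichain has size $N/\log^2N$ up to a factor $O(\log\log N)$.

Theorems \ref{the03}--\ref{the05} concern long strings, and we have not characterized the order for every pair of different weights. We do not know the value of the limit in Theorem \ref{the04}, whether (\ref{e11}) can be dropped from that theorem, or whether the factor $\log n$ in Theorem \ref{the05} is needed.

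\section{Appendices}
\subsection{Appendix A: Two Lemmas for Theorem \ref{the03}}
\begin{lemma}\label{lem06}
For every channel $Q$, every $x\geq0$ and every integer $r\geq1$,
\begin{align}
R_x(Q^{\ch r})&\leq rR_x(Q),\label{e15}\\
R_{rx}(Q^{\va r})&\geq R_x(Q)^r,\label{e16}\\
R_{rx/2}(Q^{\va r})&\leq(16R_x(Q))^{r/4}.\label{e17}
\end{align}
\end{lemma}
\begin{proof}
The crossover probability of a $\ch$-product of BSCs is at most the sum of their crossover probabilities, and $\min\{1,(1+e^x)\varepsilon\}$ is increasing and subadditive in $\varepsilon$. This gives (\ref{e15}). Inequality (\ref{e16}) follows from $\min\{1,\prod_iy_i\}\geq\prod_i\min\{1,y_i\}$.

For (\ref{e17}) we may assume that $\rho=R_x(Q)$ lies in $(0,1)$. Let $\theta$ be the largest number in $(0,1/2]$ with $e^{\theta x}\leq\rho^{-1/2}$, and write $L=L_Q$. If $\theta=1/2$, then $\E e^{-\theta L}=Z(Q)\leq2\sqrt{\E\varepsilon_Q}\leq2\rho^{1/2}$. If $\theta<1/2$, then $e^{-\theta x}=\rho^{1/2}$. Since $\E e^{-L}\leq1$ and $\Pr(L\leq x)\leq\rho$, H\"older's inequality gives
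\[
\E e^{-\theta L}\leq e^{-\theta x}+(\E e^{-L})^\theta\Pr(L\leq x)^{1-\theta}\leq2\rho^{1/2}.
\]
In both cases, $\min\{1,e^y\}\leq e^{\theta y}$ yields
\[
R_{rx/2}(Q^{\va r})\leq e^{\theta rx/2}(2\rho^{1/2})^r\leq(2\rho^{1/4})^r.\qedhere
\]
\end{proof}

From now on we assume the hypotheses of Theorem \ref{the03} and fix a channel $W$. Put
\[
N=2^n,\qquad K=2^k,\qquad\eta=N^{-10},\qquad\Lambda=\ln(1/\eta)=10\ln N,
\]
\[
U=A_a(W),\qquad U'=A_b(W),\qquad q(y)=\Pr(X_U>y).
\]
By (\ref{e9}), $N\geq2^{10}$. By the standard order,
\begin{equation}\label{e18}
W^{\ch K}\dg U\dg W^{\va K},\qquad W^{\ch K}\dg U'\dg W^{\va K}.
\end{equation}
For the BEC of capacity $1/2$, (\ref{e18}) gives $\chi(U)\geq2^{-K}$ and $Z(U')\geq2^{-K}$. Separation therefore forces $K\geq10n$, and so $1+\Lambda\leq K$.

\begin{lemma}\label{lem07}
\begin{enumerate}
\item If $\tanh(y/2)\geq\eta$, then
\[
\Pr\big(L_{U'}\geq\max\{\Lambda,y/(2K)\}\big)\geq\big(q(y)/(2K)\big)^K.
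\]
\item If $x\geq0$ and $R_x(U')>N^{-4}$, then $q(K(x+\Lambda))\leq\eta$. If moreover $x\leq1$, then $\chi(U)\leq\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Assume $q(y)>0$. The tree functions $G_a,G_b$ are nondecreasing on nonnegative arguments, and $|G_a(L_1,\ldots,L_K)|\leq G_a(|L_1|,\ldots,|L_K|)$. For $\gamma\in\{a,b\}$ put $g_\gamma(x)=G_\gamma(x,\ldots,x)$. This is the largest log-likelihood ratio of $A_\gamma(B_x)$, where $B_x$ is the BSC with $X_{B_x}=x$. By (\ref{e1}),
\[
x-\ln K\leq g_\gamma(x)\leq Kx.
\]

Let $x$ be the largest value of $X_W$ with $\Pr(X_W\geq x)\geq q(y)/K$. The probability that some leaf has modulus larger than $x$ is less than $q(y)$. So with positive probability $X_U>y$ while all leaves have modulus at most $x$. Hence $g_a(x)>y$, which gives $x>y/K$ and $\Delta(A_a(B_x))>\eta$. By separation, $\xi(A_b(B_x))\leq\eta$, that is, $g_b(x)\geq\Lambda$. We also have
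\[
2g_b(x)\geq\Lambda+y/K-\ln K\geq y/K.
\]
Each leaf is at least $x$ with probability at least $q(y)/(2K)$. If all $K$ leaves are, then $L_{U'}\geq g_b(x)$. This proves part 1.

2. Put $x'=x+\Lambda$. Call a leaf \emph{open} if its modulus exceeds $x'$. Call a $\ch$-node open if both children are open, and a $+$-node open if at least one child is open. Let $H$ be the BEC of capacity $\Pr(X_W>x')$. The root of the tree of $\gamma$ is open with probability $\chi(A_\gamma(H))=1-Z(A_\gamma(H))$.

By (\ref{e1}) and induction, a node at height $j$ that is not open carries a value of modulus at most $2^jx'$. Hence $q(Kx')\leq\chi(A_a(H))$.

Next condition on the moduli of all leaves, so that each node is a channel built from BSCs. The error probability of a $\ch$-product is at most the sum of those of its factors, and that of a $\va$-product is at most their minimum. So an open node at height $j$ has error probability at most $2^je^{-x'}$. By (\ref{e3}),
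\[
R_x(U')\leq Z(A_b(H))+(1+e^x)Ke^{-x'}\leq Z(A_b(H))+2N\eta.
\]
Since $R_x(U')>N^{-4}$, we get $Z(A_b(H))>\eta$. Separation gives $\chi(A_a(H))\leq\eta$, and thus $q(Kx')\leq\eta$.

If $x\leq1$, then $N^{-4}<R_x(U')\leq(1+e)P_\epsilon(U')\leq2Z(U')$. So $Z(U')>\eta$, and separation gives $\chi(U)\leq\eta$.
\end{proof}

\subsection{Appendix B: Proof of Theorem \ref{the03}}
\begin{proof}
Put $r=2^{w(\alpha')}$, $s=2^{z(\alpha')}$, $r'=2^{w(\beta')}$ and $s'=2^{z(\beta')}$. Then $Krs=Kr's'=N$, and (\ref{e9}) reads
\begin{equation}\label{e19}
r'/r=s/s'\geq1024K^2.
\end{equation}
Move the ones of $\alpha'$ to its front and the ones of $\beta'$ to its end. The standard order gives
\[
A_\alpha(W)\dg V:=(U^{\va r})^{\ch s},\qquad A_\beta(W)\ug V':=\big((U')^{\ch s'}\big)^{\va r'}.
\]
By Lemma \ref{lem01}, it suffices to prove $R_t(V)\geq R_t(V')$ for each $t\geq0$. Put $x=2t/r'$ and $\rho=R_x(U')$. We distinguish three cases.

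\medskip\noindent
\emph{Case 1: $\rho\leq N^{-4}$.}
By (\ref{e19}), $x\leq t/(Kr)$. So (\ref{e15}) and (\ref{e18}) give $\rho\leq KR_{t/(Kr)}(W)$. Since $V\dg W^{\va Kr}$, (\ref{e16}) yields
\[
R_t(V)\geq(\rho/K)^{Kr}\geq\rho^{2Kr}.
\]
On the other hand, (\ref{e15}), (\ref{e17}) and (\ref{e19}) yield
\[
R_t(V')\leq(16s'\rho)^{r'/4}\leq\rho^{r'/8}\leq\rho^{2Kr}.
\]

\medskip\noindent
\emph{Case 2: $\rho>N^{-4}$ and $t\geq1$.}
Put $y_0=t/(2r)$, so that $\tanh(y_0/2)\geq1/(8N)$. We first check that
\begin{equation}\label{e20}
q(y_0)\leq N^{-6}.
\end{equation}
If $x>1$, then $K(x+\Lambda)\leq K^2x\leq y_0$, and part 2 of Lemma \ref{lem07} applies. If $x\leq1$, the same lemma gives $\chi(U)\leq\eta$, and Markov's inequality gives $q(y_0)\leq64N^2\eta$.

Let $X_1,\ldots,X_r$ be independent copies of $X_U$. By (\ref{e1}) and (\ref{e3}),
\begin{equation}\label{e21}
1-R_t(V)\leq\Pr(X_V>t)\leq\Pr(X_1+\cdots+X_r>t)^s.
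\end{equation}
If $q(y_0)=0$, the right side vanishes and we are done. Otherwise define
\[
\mu=\inf_{y_0\leq y\leq t}\frac ty\ln\frac1{q(y)}.
\]
It is finite, and $\mu\geq6\ln N\geq16$ by (\ref{e20}).

Let $Y_i=\min\{X_i,t\}$ if $X_i>y_0$, and $Y_i=0$ otherwise. If $\sum_iX_i>t$, then $\sum_iY_i\geq t/2$. For $0\leq y<t$, (\ref{e20}) and the definition of $\mu$ bound $\Pr(Y_i>y)=q(\max\{y,y_0\})$ both by $N^{-6}$ and by $e^{-\mu y/t}$. Taking the geometric mean of these bounds, we get
\[
\E e^{\mu Y_i/(4t)}\leq1+N^{-3}\int_0^t\frac{\mu}{4t}\,e^{\mu y/(4t)}e^{-\mu y/(2t)}\,dy\leq1+N^{-3}.
\]
Hence $\Pr(\sum_iX_i>t)\leq e^{-\mu/8}(1+N^{-3})^r\leq e^{1-\mu/8}\leq e^{-\mu/16}$, and by (\ref{e21})
\begin{equation}\label{e22}
1-R_t(V)\leq e^{-\mu s/16}.
\end{equation}

To bound $V'$, choose $y\in[y_0,t]$ with $q:=q(y)\geq e^{-2\mu y/t}$. Put $y'=\max\{\Lambda,y/(2K)\}$. By (\ref{e20}) we have $q\leq1/(2K)$, so part 1 of Lemma \ref{lem07} gives $\Pr(L_{U'}\geq y')\geq q^{2K}$. Put $j=\lceil8Kt/y\rceil$. Then
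\[
j\leq9Kt/y\leq18Kr\leq r',
\]
so $((U')^{\ch s'})^{\va j}\dg V'$. Suppose that all $js'$ copies of $L_{U'}$ in this channel are at least $y'$. By (\ref{e1}), each $\ch$-product is then at least $y'-\ln s'\geq y'/2\geq y/(4K)$, and the sum of the $j$ products is at least $2t$. Therefore
\[
1-R_t(V')\geq(1-e^{-t})\,q^{2Ks'j}\geq q^{3Ks'j}\geq e^{-54K^2s'\mu}.
\]
By (\ref{e19}), $54K^2s'\leq s/16$. Comparing with (\ref{e22}) settles this case.

\medskip\noindent
\emph{Case 3: $\rho>N^{-4}$ and $t<1$.}
Now $x\leq1$, so $\chi(U)\leq\eta$ by Lemma \ref{lem07}. Put
\[
d=\tanh(t/2)<1/2,\qquad Q=U^{\va r},\qquad\delta=d^{2/s},\qquad\sigma=\E\big[D_Q\mathbf{1}\{D_Q>\delta\}\big].
\]
By (\ref{e5}), $\sigma\leq\sqrt{\chi(Q)}\leq\sqrt{r\eta}\leq N^{-4}$. The variable $D_V$ is a product of $s$ independent copies of $D_Q$. If it exceeds $d$, then at least $s/2$ of the factors exceed $\delta$. Hence, using (\ref{e19}),
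\[
\E(D_V-d)_+\leq\binom{s}{s/2}\sigma^{s/2}\leq(4\sigma)^{s/2}\leq\sigma^{s/4}\leq\sigma^{3Ks'}.
\]
By (\ref{e3}), it remains to show that
\begin{equation}\label{e23}
\E(D_{V'}-d)_+\geq\sigma^{3Ks'}.
\end{equation}
We use the fact that at every node of a tree, $\tanh(|L|/2)$ is at most the sum of the corresponding values at the two children.

Suppose first that $\delta\geq N\eta$. If $D_Q>\delta$, then one of the $r$ underlying copies of $D_U$ exceeds $\eta$. So $\sigma\leq rq(y)$, where $\tanh(y/2)=\eta$. By part 1 of Lemma \ref{lem07},
\[
\Pr(L_{U'}\geq\Lambda)\geq(\sigma/(2N))^K\geq\sigma^{2K}.
\]
With probability at least $\sigma^{2Ks'}$, the channel $(U')^{\ch s'}$ therefore has $L\geq\Lambda-\ln N\geq2$, and hence $D\geq3/4$. This channel is a degradation of $V'$. Thus $\E(D_{V'}-d)_+\geq\sigma^{2Ks'}/4$, and (\ref{e23}) holds.

Suppose finally that $\delta<N\eta$. The tree of $Q$ has at most $N$ leaves, and $D_Q$ is at most $N$ times the largest value of $D$ at a leaf. Hence $\sigma\leq N^2\E[D_W\mathbf{1}\{D_W>\delta/N\}]$. Since $\delta/N\geq\delta^2$ and $\sigma\leq N^{-2}$,
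\[
\E\big[D_W\mathbf{1}\{D_W>\delta^2\}\big]\geq\sigma^2.
\]
By (\ref{e18}), $W^{\ch Ks'}\dg V'$. The value $D$ of this channel is a product of $Ks'$ independent copies of $D_W$. If all of them exceed $\delta^2$, then
\[
D\geq d^{4Ks'/s}\geq\sqrt d\geq2d,
\]
by (\ref{e19}) and because $d\leq\delta\leq1/4$. On this event $(D-d)_+\geq D/2$. Hence $\E(D_{V'}-d)_+\geq\sigma^{2Ks'}/2$, and (\ref{e23}) holds again.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Arikan09} E. Ar{\i}kan, Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels, \emph{IEEE Trans. Inf. Theory} 55(7) (2009), 3051--3073.
\bibitem{AT09} E. Ar{\i}kan and E. Telatar, On the rate of channel polarization, \emph{Proc. IEEE ISIT}, 2009.
\bibitem{BDOT16} M. Bardet, V. Dr\u{a}goi, A. Otmani and J.-P. Tillich, Algebraic properties of polar codes from a new polynomial formalism, \emph{Proc. IEEE ISIT}, 2016, 230--234.
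\bibitem{Blackwell53} D. Blackwell, Equivalent comparisons of experiments, \emph{Ann. Math. Statist.} 24 (1953), 265--272.
\bibitem{BC62} R. C. Bose and S. Chowla, Theorems in the additive theory of numbers, \emph{Comment. Math. Helv.} 37 (1962/63), 141--147.
\bibitem{DC21} V.-F. Dr\u{a}goi and G. Cristescu, Bhattacharyya parameter of monomial codes for the binary erasure channel: From pointwise to average reliability, \emph{Sensors} 21(9) (2021), 2976.
\bibitem{Halasz77} G. Hal\'asz, Estimates for the concentration function of combinatorial number theory and probability, \emph{Period. Math. Hungar.} 8 (1977), 197--211.
\bibitem{HKU09} S. H. Hassani, S. B. Korada and R. Urbanke, The compound capacity of polar codes, arXiv:0907.3291, 2009.
\bibitem{JCTX26} Y. Jiao, X. Cheng, Y. Tang and M. Xu, On the degradations of binary-input discrete memoryless channels, arXiv:2604.25552, 2026.
\bibitem{KY14} B. M. Kurkoski and H. Yagi, Quantization of binary-input discrete memoryless channels, \emph{IEEE Trans. Inf. Theory} 60(8) (2014), 4544--4552.
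\bibitem{MHU19} M. Mondelli, S. H. Hassani and R. Urbanke, Construction of polar codes with sublinear complexity, \emph{IEEE Trans. Inf. Theory} 65(5) (2019), 2782--2791.
\bibitem{MT09} R. Mori and T. Tanaka, Performance and construction of polar codes on symmetric binary-input memoryless channels, \emph{Proc. IEEE ISIT}, 2009, 1496--1500.
\bibitem{MPST21} X. Mu, L. Pomatto, P. Strack and O. Tamuz, From Blackwell dominance in large samples to R\'enyi divergences and back again, \emph{Econometrica} 89(1) (2021), 475--506.
\bibitem{RU08} T. Richardson and R. Urbanke, \emph{Modern Coding Theory}, Cambridge University Press, 2008.
\bibitem{Schurch16} C. Sch\"urch, A partial order for the synthesized channels of a polar code, \emph{Proc. IEEE ISIT}, 2016, 220--224.
\bibitem{Stanley80} R. P. Stanley, Weyl groups, the hard Lefschetz theorem, and the Sperner property, \emph{SIAM J. Algebraic Discrete Methods} 1 (1980), 168--184.
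\bibitem{TV13} I. Tal and A. Vardy, How to construct polar codes, \emph{IEEE Trans. Inf. Theory} 59(10) (2013), 6562--6582.
\bibitem{WC23} H.-P. Wang and C.-W. Chin, Density devolution for ordering synthetic channels, arXiv:2304.07667, 2023.
\bibitem{WD23} H.-P. Wang and V.-F. Dr\u{a}goi, Fast methods for ranking synthetic BECs, arXiv:2304.11781, 2023.
\bibitem{WS19} W. Wu and P. H. Siegel, Generalized partial orders for polar code bit-channels, \emph{IEEE Trans. Inf. Theory} 65(11) (2019), 7114--7130.
\bibitem{Yao24} L. Yao, Z. Liu, Y. Li, H. Zhang, J. Wang, G. Yan and Z. Ma, New partial orders of polar codes for BMSC, arXiv:2404.06736, 2024.
\end{thebibliography}

\end{document}
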